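\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\by}{\bar y}
\newcommand{\Rep}{\operatorname{Re}}
\newcommand{\Imp}{\operatorname{Im}}
\newcommand{\HH}{\mathcal H}

\begin{document}
\title{\bf\Large When does decentralized Neumann feedback for the viscous Burgers' equation with memory need a memory of its own?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh and Kundu stabilize the constant states of the viscous Burgers' equation, with viscosity $\nu$ and memory kernel $\rho e^{-\delta t}$, by adding a memory term to Krstic's cubic Neumann feedback. We ask whether such a term is needed. Call a law memoryless if each input is a $C^1$ function of the present value of the state at its own endpoint. We show that for all $\nu,\rho,\delta>0$, every constant state is globally exponentially stabilized by a memoryless law. For standing shocks and sufficiently large $\rho$ there is a sharp threshold. If the drop across the shock is less than $2(\delta+\pi^2\nu)$, some memoryless law stabilizes it locally. If the drop is greater, the shock is unstable under every memoryless law. The law with the memory term has no such threshold. Under an explicit bound on its gains it locally stabilizes every nonincreasing steady state, for all parameters. For any given drop, sufficiently large $\rho$ and suitable gains, it stabilizes the shock globally and exponentially.
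\end{abstract}

\noindent\textbf{MSC Classification (2020):} 93D15, 93C20, 35B35, 35R09, 35K55.

\section{Introduction.}
The subject of this paper is the boundary control system
\begin{equation}\label{model}
\begin{aligned}
&y_t+yy_x=\nu y_{xx}+\rho q_x, &&(x,t)\in(0,1)\times(0,\infty),\\
&q(x,t)=e^{-\delta t}q_0(x)+\int_0^te^{-\delta(t-s)}y_x(x,s)\,ds,\\
&y_x(0,t)=u_0(t),\qquad y_x(1,t)=u_1(t),\qquad y(\cdot,0)=y_0,
\end{aligned}
\end{equation}
where $\nu,\rho,\delta>0$. The function $q_0$ records the history before $t=0$. For $q_0=0$, this is the viscous Burgers' equation with memory studied by Singh and Kundu \cite{SK}, a simple model of convection in a viscoelastic medium.

For $\rho=0$, Krstic \cite{Kr} and Balogh and Krstic \cite{BK} stabilized constant states globally by making each input a cubic polynomial of the state at the same endpoint. Steady shock profiles are stable under Dirichlet conditions \cite{KK}, and a full-state feedback for them is designed in \cite{KMV}.

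For $\rho>0$, Akram and Mitra \cite{AM} proved local stabilization by interior control, and a linear model with advection is treated in \cite{SN}. Non-constant steady states of the Burgers--Huxley equation with memory are stabilized locally in \cite{ABM,BAM}, by feedback of the distributed state. The closest work is \cite{SK}, which obtains global stabilization of constant states. Its feedback is Krstic's law plus one new term, which cancels the memory flux at the boundary.

We ask whether that term is a convenience of the proof or a necessity. It turns out that the answer depends on the target, through the number
\[
S_*:=2(\delta+\pi^2\nu).
\]
Related obstructions are known for other models. Memory can make the equilibria of reaction--diffusion equations oscillate \cite{ODRK}. Steady gas flows on an interval can be unstable for an artificial equation of state \cite{BMZ}. Some linear hyperbolic systems with a destabilizing source cannot be stabilized by proportional boundary feedback \cite[Chapter 5]{BC}. We know of no such result for \eqref{model}, and of no global stabilization result for its non-constant steady states.

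Our results concern nonincreasing steady states $\by$, with maximal slope $S=\max|\by'|$. The terms used here are defined below.
\begin{itemize}
\item If $S<2\pi^2\nu$, in particular if $\by$ is constant, the memoryless law of \cite{BK} with a large gain is globally exponentially stabilizing (Theorem \ref{T1}). If $S<S_*$, memoryless laws with large gains are locally stabilizing (Theorem \ref{T2}). Both results hold for every $\rho$.
\item If a standing shock has drop greater than $S_*$ and $\rho$ is large, it is unstable under every memoryless law (Theorem \ref{T3}). The gains may have any size and sign, and may depend on $\rho$.
\item The law of \cite{SK}, with gains below an explicit bound, locally stabilizes every $\by$ (Theorem \ref{T4}). If $\rho$ is large in terms of $\nu$, $\delta$ and $\norm{\by}_{C^1}$, it does so globally for a wide range of gains (Theorem \ref{T5}).
\end{itemize}

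We write $\norm\cdot$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(0,1)$, and $\norm\cdot_1$ for the norm of $H^1(0,1)$. The index $i$ runs over the endpoints $0,1$, whose outward normals are $n_0=-1$ and $n_1=1$. For $k=(k_0,k_1)\in\mathbb R^2$, let $A_k=-\partial_x^2$ with the conditions $n_i\phi'(i)=-k_i\phi(i)$. Its lowest eigenvalue is
\[
\kappa_1(k)=\min_{\norm\phi=1}\Big(\norm{\phi'}^2+\sum_ik_i|\phi(i)|^2\Big)\le\pi^2,
\]
and $\kappa_1(k)\to\pi^2$ as $k_0,k_1\to+\infty$.

A steady state of \eqref{model} satisfies
\[
(\nu+\rho/\delta)\by''=\by\by',\qquad q=\by'/\delta,\qquad u_i=\by'(i).
\]
It is monotone, and \emph{we assume throughout that $\by'\le0$}. Let $a_i=-n_i\by(i)$ be the inflow speeds. We call $\by$ a \emph{standing shock with drop} $\Delta=a_0+a_1>0$ if $a_0,a_1\ge0$. Every drop is attained by a hyperbolic tangent profile. Since $(\nu+\rho/\delta)\by'-\by^2/2$ is constant and $\by'$ has mean $-\Delta$, a standing shock satisfies
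\begin{equation}\label{shock}
|\by|\le\Delta,\qquad|\by'+\Delta|\le\frac{\delta\Delta^2}{2\rho}.
\end{equation}

Set $w=y-\by$, $z=q-\by'/\delta$, $v_i=u_i-\by'(i)$ and $b_i=w(i,t)$. With $f=\by w+w^2/2$,
\begin{equation}\label{sys}
w_t+f_x=(\nu w_x+\rho z)_x,\qquad z_t+\delta z=w_x,\qquad w_x(i,t)=v_i(t).
\end{equation}
We take data $(w_0,z_0)$ in $\HH=H^1\times H^1$. The case $q_0=0$ corresponds to $z_0=-\by'/\delta$ and is covered by both global theorems. A \emph{memoryless law} is any law
\begin{equation}\label{M}
v_i=-n_ih_i(b_i),\qquad h_i\in C^1(\mathbb R),\quad h_i(0)=0 .
\end{equation}
The \emph{law with memory} is
\begin{equation}\label{C}
v_i=-\frac1\nu\big(n_ig_i(b_i)+\rho z(i,t)\big),\qquad g_i(b)=(c_i+|a_i|)b+\frac{2}{9c_i}b^3,\quad c_i>0 .
\end{equation}
For a constant $\by\ge0$, this is exactly the law of \cite{SK}. It needs one internal variable at each end, because $z(i,t)$ solves $\dot z=-\delta z+v_i$.

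Local exponential stability and (Lyapunov) instability refer to the origin of $\HH$. The closed loop is \emph{globally exponentially stable} if all solutions are global and there is $\gamma>0$ such that, for every $R$,
\[
\norm{(w,z)(t)}_\HH\le C_Re^{-\gamma t}\norm{(w_0,z_0)}_\HH\quad\text{whenever }\norm{(w_0,z_0)}_\HH\le R .
\]
We shall use the quantities
\[
\omega=\delta+\frac\rho\nu,\qquad E=\norm w^2+\rho\norm z^2,\qquad D=\norm w_1^2+\norm z^2+b_0^4+b_1^4,\qquad r=\nu z_x-w .
\]
The last is the analogue of the effective velocity of one-dimensional viscous gas dynamics. Testing \eqref{sys} with $(w,\rho z)$ gives
\begin{equation}\label{energy}
\frac12E'+\nu\norm{w_x}^2+\rho\delta\norm z^2+\frac12\int_0^1\by'w^2
=\sum_i\Big(n_i\big(\nu v_i+\rho z(i)\big)b_i+\frac{a_i}2b_i^2-\frac{n_i}3b_i^3\Big).
\end{equation}
Eliminating $w_{xx}$ from \eqref{sys} gives $r_t+\omega r=f_x-\omega w$, that is,
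\begin{equation}\label{r}
r(t)=e^{-\omega t}r(0)+\int_0^te^{-\omega(t-s)}(f_x-\omega w)(s)\,ds .
\end{equation}

Section \ref{S2} treats the laws \eqref{M}, and Section \ref{S3} treats \eqref{C}. Both use two lemmas on existence and linearization, which are proved independently in Section \ref{S4}. Section \ref{S5} compares the two laws, and Section \ref{S6} concludes.

\section{Stabilization by Memoryless Laws.}\label{S2}
\subsection{Global Stabilization.}
Under \eqref{M}, the product $\rho z(i)b_i$ in \eqref{energy} has no sign, and the energy does not control the trace of $z$. The first lemma bounds this trace by the past dissipation.

\begin{lemma}\label{trace}
Let $J(t)=e^{-\omega t}\norm{r(0)}^2+\int_0^te^{-\omega(t-s)}D(s)\,ds$. Every solution of \eqref{sys} satisfies
\[
\min\{|z(i,t)|^2,\ |z(i,t)|^{4/3}\}\le C\big(D(t)+J(t)\big),
\]
where $C$ depends only on $\nu,\rho,\delta,\by$, and not on the feedback.
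\end{lemma}
\begin{proof}
We treat $i=0$; the other end is the same. Put $N=D(t)+J(t)$, which we may assume positive. Since $|w(x)^2-b_0^2|\le b_0^2+2(w(x)-b_0)^2\le D^{1/2}+2xD$, we have at every time
\[
|f(x)-f(0)|\le CD^{1/2}+xD .
\]
Insert \eqref{r} into $\nu(z(x)-z(0))=\int_0^x(r+w)$, and use the Cauchy--Schwarz inequality in time for the terms of size $D^{1/2}$. This yields $|z(x,t)-z(0,t)|\le C(N^{1/2}+xN)$. Averaging over $0<x<\ell\le1$, we get
\[
|z(0,t)|\le\ell^{-1/2}\norm{z(t)}+C(N^{1/2}+\ell N)\le C(\ell^{-1/2}N^{1/2}+\ell N).
\]
If $N\le1$, the choice $\ell=1$ gives $|z(0,t)|^2\le CN$. If $N>1$, the choice $\ell=N^{-1/3}$ gives $|z(0,t)|^{4/3}\le CN^{8/9}\le CN$.
\end{proof}

\begin{theorem}\label{T1}
Let $\nu,\rho,\delta>0$ and $S<2\pi^2\nu$. For all sufficiently large $k$, depending on $\nu,\rho,\delta,\by$, the law \eqref{M} with $h_i(b)=k(b+b^3)$ makes \eqref{sys} globally exponentially stable.
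\end{theorem}
\begin{proof}
Choose $\nu'<\nu$ and $k'>0$ with $\nu'\kappa_1(k',k')>S/2$. By \eqref{energy}, there is $\alpha>0$, independent of $k$, such that for large $k$
\[
\frac12E'+\alpha D+\frac{\nu k}2\sum_i(b_i^2+b_i^4)\le\rho\sum_i|b_iz(i)| .
\]
We may apply Young's inequality with exponents $(2,2)$ or $(4,4/3)$. Taking the better of the two and using Lemma \ref{trace}, we find for $k\ge1$
\[
\rho|b_iz(i)|\le\frac{\nu k}2(b_i^2+b_i^4)+Ck^{-1/3}(D+J).
\]
Since $J'=D-\omega J$, the functional $V=(E+\alpha J)/2$ satisfies
\[
V'\le-\frac\alpha2(D+\omega J)+Ck^{-1/3}(D+J)\le-\frac\alpha4(D+\omega J)
\]
for large $k$. As $V\le C(D+J)$, we get $V'+\gamma V+\alpha D/8\le0$ for some $\gamma>0$. Also $V(0)\le C\norm{(w_0,z_0)}_\HH^2$, so Lemma \ref{upgrade} applies.
\end{proof}

\subsection{The Threshold.}
For $\Rep\lambda\ge0$, put
\[
\mu=\nu+\frac\rho{\lambda+\delta},\qquad\zeta=\frac1\mu=\frac{\lambda+\delta}{\nu(\lambda+\omega)} .
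\]
Then
\begin{equation}\label{signs}
\Rep\zeta>0,\qquad\Imp\zeta=\frac{\rho\Imp\lambda}{\nu^2|\lambda+\omega|^2}.
\end{equation}
An eigenfunction of the linearized closed loop has the form $(\phi,\phi'/(\lambda+\delta))$, where
\begin{equation}\label{ev}
\mu\phi''-(\by\phi)'=\lambda\phi,\qquad n_i\mu\phi'(i)=-l_i\phi(i).
\end{equation}
Here $l_i=\mu k_i$ with $k_i=h_i'(0)$ for \eqref{M}, and $l_i=c_i+|a_i|$ for \eqref{C}. Non-real eigenvalues come in conjugate pairs.

\begin{lemma}\label{real}
If $\lambda\ge0$ is real and $l_i>a_i$ for both $i$, then \eqref{ev} has only the zero solution.
\end{lemma}
\begin{proof}
Otherwise there is a real solution that is positive on some maximal interval $(x_1,x_2)\subset(0,1)$, and $0\le\lambda\int_{x_1}^{x_2}\phi=[\mu\phi'-\by\phi]_{x_1}^{x_2}$. An endpoint where $\phi=0$ contributes $-\mu|\phi'|<0$. Any other endpoint is a boundary point $i$, and contributes $(a_i-l_i)\phi(i)<0$. This is a contradiction.
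\end{proof}

For the law \eqref{M}, the Liouville substitution $\phi=\psi\exp(\frac\zeta2\int_0^x\by)$ turns \eqref{ev} into
\begin{equation}\label{liou}
-\psi''+\Big(\frac{\zeta^2}4\by^2+\frac\zeta2\by'\Big)\psi=-\lambda\zeta\psi,\qquad n_i\psi'(i)=-\Big(k_i-\frac{\zeta a_i}2\Big)\psi(i).
\end{equation}

\begin{theorem}\label{T2}
Let $\nu,\rho,\delta>0$ and $S<S_*$. There is $k_*$, depending only on $\nu,\delta,S,a_0,a_1$, such that every law \eqref{M} with $h_0'(0),h_1'(0)\ge k_*$ makes \eqref{sys} locally exponentially stable.
\end{theorem}
\begin{proof}
Put $\tilde k_i=k_i-a_i/(2\nu)$. Choose $k_*>0$ so that $k_0,k_1\ge k_*$ implies $\nu k_i>a_i$ and $\delta+\nu\kappa_1(\tilde k)>S/2$. By Lemmas \ref{real} and \ref{local}, it suffices to exclude eigenvalues with $\Rep\lambda\ge0$ and $\Imp\lambda>0$.

Normalize $\norm\psi=1$ and set $P=\norm{\psi'}^2+\sum_ik_i|\psi(i)|^2$. Taking the inner product of \eqref{liou} with $\psi$ and multiplying by $\mu$, we obtain
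\[
\mu P+\frac\zeta4\norm{\by\psi}^2+\lambda=\frac12\sum_ia_i|\psi(i)|^2-\frac12\int_0^1\by'|\psi|^2 .
\]
The right side is real. By \eqref{signs}, the imaginary part gives $\rho P\ge|\lambda+\delta|^2$. Hence $P\Rep\mu\ge\nu P+\Rep\lambda+\delta$, and the real part gives
\[
2\Rep\lambda\le\frac S2-\delta-\nu\kappa_1(\tilde k)<0,
\]
a contradiction.
\end{proof}

The constant $S_*$ cannot be increased. Informally, for large $\rho$ the perturbations are fast waves, whose energy is shared equally between $w$ and $z$. Compression by the shock feeds this energy at the rate $\Delta/2$. Relaxation and viscosity drain the lowest mode at a rate of at most $\delta+\pi^2\nu$. A memoryless law acts on such waves as a spring, and cannot make up the difference. The next theorem makes this precise, uniformly in the gains.

\begin{theorem}\label{T3}
Let $\nu,\delta>0$ and $\Delta>S_*$. There is $\rho_*=\rho_*(\nu,\delta,\Delta)$ such that, if $\rho\ge\rho_*$ and $\by$ is a standing shock with drop $\Delta$, then \eqref{sys} is unstable under every law \eqref{M}.
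\end{theorem}
\begin{proof}
By Lemma \ref{local}, we need an eigenvalue with $\Rep\lambda>0$ for each $k\in\mathbb R^2$. Let $\rho\ge1$, so that \eqref{shock} bounds $\by$ in $C^1$. All constants in this proof depend only on $\nu,\delta,\Delta$. With $B\phi=(\by\phi)'$, problem \eqref{ev} says that $-\lambda\zeta$ is an eigenvalue of $A_k+\zeta B$. Let $\kappa_1<\kappa_2$ be the first two eigenvalues of $A_k$, and let $\phi_1$ be its real normalized ground state.

\emph{Case 1: $\kappa_1<-1$.} For real $\lambda\ge0$, let $\Lambda(\zeta)$ be the lowest eigenvalue of the self-adjoint operator on the left of \eqref{liou}. It is continuous in $\zeta$. Since $a_i\ge0$ and $\by'\le0$, the trial function $\phi_1$ gives $\Lambda(\zeta)\le-1+\zeta^2\Delta^2/4$. At $\lambda=0$ we have $\zeta\le\delta/\rho$, so $\Lambda(\zeta)+\lambda\zeta<0$ there if $\rho>\delta\Delta/2$. As $\lambda\to\infty$, we have $\zeta\to1/\nu$ and $\Lambda(\zeta)+\lambda\zeta\to\infty$. Thus there is a positive eigenvalue.

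\emph{Case 2: $-1\le\kappa_1\le\pi^2$.} We first check that perturbation theory applies uniformly in $k$. The trial functions $x$ and $1-x$ show that $k_i\ge-4/3$. Hence $(A_k\phi,\phi)\ge\frac12\norm{\phi'}^2-C\norm\phi^2$, and so
\[
\norm{B\phi}\le C(\norm{A_k\phi}+\norm\phi).
\]
Next consider the Pr\"ufer angle, which solves $\vartheta'=\cos^2\vartheta+\kappa\sin^2\vartheta$ with $\vartheta(0)$ fixed by $k_0$. The value $\vartheta(1)$ increases by $\pi$ as $\kappa$ goes from $\kappa_1$ to $\kappa_2$. It is Lipschitz in $\kappa\in[-1,\pi^2+1]$, uniformly in $\vartheta(0)$. Therefore $\kappa_2-\kappa_1\ge c$ for an absolute constant $c>0$.

Given these two bounds, analytic perturbation theory \cite[Chapter VII, \S2]{Ka} provides a radius $s_0\in(0,1/(2\nu))$, independent of $k$ and $\rho$, with the following property. The operator $A_k+\zeta B$ has an eigenvalue $\Lambda(\zeta)$ that is holomorphic near the disc $|\zeta|\le s_0$, satisfies $|\Lambda-\kappa_1|\le c/2$ there, and has
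\begin{equation}\label{first}
\Lambda(0)=\kappa_1,\qquad
\Lambda'(0)=(B\phi_1,\phi_1)=\frac12\int_0^1\by'\phi_1^2-\frac12\sum_ia_i\phi_1(i)^2\le-\frac\Delta2+\frac C\rho .
\end{equation}

Now take $\zeta$ as the unknown, so that $\lambda(\zeta)=-\delta+\rho\zeta/(1-\nu\zeta)$. The equation $\Lambda+\lambda\zeta=0$ becomes
\[
\rho\zeta^2+G(\zeta)=0,\qquad G(\zeta)=(1-\nu\zeta)(\Lambda(\zeta)-\delta\zeta).
\]
For large $\rho$ we have $|G/(\rho\zeta^2)|\le C/\rho\le1/2$ on the circle $|\zeta|=s_0$. By Rouch\'e's theorem there are two roots $\zeta_1,\zeta_2$ inside it, counted with multiplicity. The argument principle and an integration by parts along the circle give
\begin{align*}
\lambda(\zeta_1)+\lambda(\zeta_2)
&=2\lambda(0)-\frac1{2\pi\mathrm i}\oint\frac{\rho}{(1-\nu\zeta)^2}\log\Big(1+\frac{G(\zeta)}{\rho\zeta^2}\Big)d\zeta\\
&=-2\delta-\frac{d}{d\zeta}\Big|_{\zeta=0}\frac{\Lambda(\zeta)-\delta\zeta}{1-\nu\zeta}+O(\rho^{-1})\\
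&=-\delta-\nu\kappa_1-\Lambda'(0)+O(\rho^{-1}).
\end{align*}
By \eqref{first} and $\kappa_1\le\pi^2$, one of the roots satisfies
\[
\Rep\lambda(\zeta_j)\ge\frac{\Delta-S_*}4-\frac C\rho,
\]
which is positive for large $\rho$. This root is not zero, because $\lambda(0)=-\delta$. It therefore gives an eigenvalue of \eqref{ev}.
\end{proof}

\begin{remark}\rm
When $\nu k_i>a_i$, Lemma \ref{real} shows that the unstable eigenvalues are not real, so the instability is oscillatory. It is caused by the memory. The classical Burgers' equation with viscosity $\nu+\rho/\delta$ has the same steady states and real spectrum, and by the same lemma it is linearly stable for these gains.
\end{remark}

\section{Stabilization by the Law with Memory.}\label{S3}
\subsection{Local Stabilization.}
Here we work with an antiderivative of the perturbation, as is classical for viscous shocks \cite{Go}.

\begin{theorem}\label{T4}
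Let $\nu,\rho,\delta>0$ and let $\by$ be any nonincreasing steady state. If
\[
c_ia_i\le\frac{2(\rho+\nu\delta)^2}{\rho},\qquad i=0,1,
\]
then the law \eqref{C} makes \eqref{sys} locally exponentially stable. In particular, $c_ia_i\le8\nu\delta$ suffices for every $\rho$.
\end{theorem}
\begin{proof}
By Lemmas \ref{real} and \ref{local}, we need only exclude eigenvalues with $\Rep\lambda\ge0$ and $\Imp\lambda>0$. Put $d_i=c_i+|a_i|-a_i>0$ and $\beta=\nu^2\omega^2/\rho$. The hypothesis gives $a_id_i\le2\beta$, and \eqref{signs} gives $0<\beta\Imp\zeta\le\Imp\lambda$.

Let $\phi\ne0$ solve \eqref{ev}, and set $U=(\mu\phi'-\by\phi)/\lambda$. Then $U'=\phi$ and
\[
\mu U''-\by U'=\lambda U,\qquad n_iU'(i)=-\lambda U(i)/d_i .
\]
Writing $U=\psi\exp(\frac\zeta2\int_0^x\by)$, we find
\[
\psi''=\Big(\frac{\zeta^2}4\by^2-\frac\zeta2\by'+\lambda\zeta\Big)\psi,\qquad n_i\psi'(i)=\Big(\frac{\zeta a_i}2-\frac\lambda{d_i}\Big)\psi(i).
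\]
With $Q=\sum_i|\psi(i)|^2/d_i$, the inner product with $\psi$ gives
\[
\norm{\psi'}^2+\frac{\zeta^2}4\norm{\by\psi}^2+\lambda\zeta\norm\psi^2+\lambda Q
=\frac\zeta2\Big(\sum_ia_i|\psi(i)|^2+\int_0^1\by'|\psi|^2\Big).
\]
Since $\arg\zeta\in(0,\pi/2)$ and $\arg\lambda\in(0,\pi/2]$, both $\zeta^2$ and $\lambda\zeta$ have positive imaginary part. The imaginary part of the left side is thus strictly greater than $Q\Imp\lambda$. That of the right side is at most $\beta Q\Imp\zeta\le Q\Imp\lambda$, a contradiction.
\end{proof}

\subsection{Global Stabilization.}
For a steep shock, the term $\int\by'w^2$ in \eqref{energy} can exceed the viscous dissipation. We shall show that the energy reaches the boundary before it has time to grow. The next lemma is a nonlinear version of the Rellich multiplier estimate for the wave equation. It rests on an extra conservation law whose flux has a sign.

\begin{lemma}\label{side}
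Let $T\ge2$ and $\theta,K\ge0$. Let $u\in L^2(0,T;H_0^1)$ and $p\in L^\infty(0,T;L^2)$ satisfy $\norm u^2+\norm p^2\le1$ a.e.\ and $\int_0^T\norm{u_x}^2\le KT$. Suppose that their extensions by zero solve
\begin{equation}\label{hyp}
u_\tau=\Big(p-\frac\theta2u^2\Big)_x,\qquad p_\tau=u_x\qquad\text{in }\mathcal D'(\mathbb R\times(0,T)).
\end{equation}
Then $\int_0^T\norm u^2\,d\tau\le3+\theta(KT)^{1/4}$.
\end{lemma}
\begin{proof}
In this proof, norms are taken on $\mathbb R$, and the subscript $\ell$ denotes mollification in $x$ at scale $\ell$. Define $F=p_\ell-\theta u_\ell^2/2$ and $e=u_\ell\partial_xu_\ell-(uu_x)_\ell$. Then $\partial_\tau u_\ell=F_x+\theta e$ and $\partial_\tau p_\ell=\partial_xu_\ell$, so
\begin{equation}\label{entropy}
\Big(u_\ell p_\ell-\frac\theta6u_\ell^3\Big)_\tau=\frac12\big(F^2+u_\ell^2\big)_x+\theta eF .
\end{equation}
From $\norm u_\infty^2\le\norm u\norm{u_x}$ we get $\norm e\le2\norm{u_x}^{3/2}$ and $\norm F\le1+\theta\norm{u_x}^{1/2}$. Also $\norm e\to0$ as $\ell\to0$ for a.e.\ $\tau$. By dominated convergence, $eF\to0$ in $L^1$.

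Multiply \eqref{entropy} by $x\chi(\tau)$, where $\chi=\min\{\tau,1,T-\tau\}$. Integrate, discard $F^2$, and let $\ell\to0$:
\[
\frac12\int_0^T\chi\norm u^2\le\int_0^T\chi'\int_0^1x\Big(up-\frac\theta6u^3\Big)
\le\int_0^T|\chi'|\Big(\frac12+\frac\theta6\norm{u_x}^{1/2}\Big)\le1+\frac\theta3(KT)^{1/4}.
\]
Since $\int_0^T(1-\chi)=1$, the lemma follows.
\end{proof}

\begin{theorem}\label{T5}
For all $\nu,\delta,L>0$ there is $M$ with the following property. If $|\by|,|\by'|\le L$ and
\[
M\le c_0,c_1\le\rho/M,
\]
then the law \eqref{C} makes \eqref{sys} globally exponentially stable. Moreover, for all data in $\HH$,
\begin{equation}\label{decay}
\norm{w(t)}^2+\rho\norm{z(t)}^2\le2e^{-\delta t}\big(\norm{w_0}^2+\rho\norm{z_0}^2\big),\qquad t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
As in \cite{Kr,SK}, we use $|b|^3/3\le cb^2/2+b^4/(18c)$ in \eqref{energy} and obtain
\begin{equation}\label{en2}
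E'+2\nu\norm{w_x}^2+2\rho\delta\norm z^2+\sum_i\Big(c_ib_i^2+\frac{b_i^4}{3c_i}\Big)\le L\norm w^2 .
\end{equation}
In particular, $e^{-Lt}E$ is nonincreasing. Put $\eta=\delta/(L+2\delta)$ and $K=(\delta+L)/(2\nu)$, and fix $T\ge2$ so large that
\begin{equation}\label{T}
\eta T>3+\frac4\eta(KT)^{1/4}.
\end{equation}
Let $\varepsilon=\rho^{-1/2}\le1/M$. We claim that, for large $M$, every solution defined on $[0,\varepsilon T]$ satisfies
\begin{equation}\label{claim}
E(\varepsilon T)\le e^{-\delta\varepsilon T}E(0).
\end{equation}
Iterating \eqref{claim} gives $E(t)\le e^{(L+\delta)\varepsilon T}e^{-\delta t}E(0)$, hence \eqref{decay} on the interval of existence if $M$ is large. Integrating \eqref{en2} against $e^{\delta t/2}$ then verifies the hypothesis of Lemma \ref{upgrade}. So it remains to prove the claim.

Suppose that it is false. Then there is a sequence of parameters, steady states and solutions violating \eqref{claim}, along which $c_i\to\infty$ and $\varepsilon^2c_i\to0$. We omit the index of the sequence. Note that $E_0:=E(0)>0$.

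\emph{Step 1: rescaling.} Set
\[
\tau=\frac t\varepsilon,\qquad\hat w=\frac w{\sqrt{E_0}},\qquad\hat z=\frac{\sqrt\rho\,z}{\sqrt{E_0}},\qquad\hat b_i=\hat w(i,\tau),\qquad\theta=\varepsilon\sqrt{E_0}.
\]
On $0<\tau<T$, system \eqref{sys} becomes
\begin{equation}\label{scaled}
\hat w_\tau=\hat F_x,\qquad\hat z_\tau=\hat w_x-\varepsilon\delta\hat z,\qquad
\hat F=\hat z-\frac\theta2\hat w^2+\varepsilon(\nu\hat w_x-\by\hat w).
\end{equation}
Since \eqref{claim} fails and $e^{-Lt}E$ is nonincreasing, $\norm{\hat w}^2+\norm{\hat z}^2\to1$ uniformly on $[0,T]$. Also $E_0-E(\varepsilon T)\le\delta\varepsilon TE_0$, so \eqref{en2} gives
\begin{equation}\label{diss}
\int_0^T\Big(2\nu\norm{\hat w_x}^2+2\delta\norm{\hat z}^2+\sum_i\Big(c_i\hat b_i^2+\frac{E_0}{3c_i}\hat b_i^4\Big)\Big)d\tau\le\delta T+L\int_0^T\norm{\hat w}^2d\tau .
\end{equation}
The right side is at most $(\delta+L)T+o(1)$. Substituting $\norm{\hat z}^2=1-\norm{\hat w}^2+o(1)$ on the left, we also get
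\begin{equation}\label{lower}
\int_0^T\norm{\hat w}^2d\tau\ge\eta T-o(1).
\end{equation}

\emph{Step 2: the boundary flux.} By \eqref{diss}, $\int\hat b_i^2\le C/c_i$ and $\int\hat b_i^4\le Cc_i/E_0$. Hence $\int|\hat b_i|^3\le CE_0^{-1/2}$. The law \eqref{C} now gives
\begin{equation}\label{flux}
\begin{aligned}
\int_0^T|\hat F(i,\tau)|\,d\tau
&\le\int_0^T\Big(\varepsilon(c_i+2L)|\hat b_i|+\frac{2\varepsilon E_0}{9c_i}|\hat b_i|^3+\frac\theta2\hat b_i^2\Big)d\tau\\
&\le C\Big(\varepsilon\sqrt{c_i}+\frac\theta{c_i}\Big)=(1+\theta)\,o(1).
\end{aligned}
\end{equation}

\emph{Step 3: $\theta$ is bounded.} By \eqref{scaled}, $\frac d{d\tau}\int_0^1x\hat w=\hat F(1,\tau)-\int_0^1\hat F$. Integrating in $\tau$ and using \eqref{diss} and \eqref{flux}, we find
\[
\frac\theta2\int_0^T\norm{\hat w}^2d\tau\le2+T+(1+\theta)\,o(1).
\]
By \eqref{lower} and $T\ge2$, a subsequence satisfies $\theta\to\theta_\infty\le4/\eta$.

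\emph{Step 4: the limit.} The sequence $\hat w$ is bounded in $L^\infty(L^2)\cap L^2(H^1)$, hence in $L^4(L^4)$. Thus $\hat F$ is bounded in $L^2(L^2)$, and $\hat w_\tau$ in $L^2(H^{-1})$. By the Aubin--Lions lemma, along a subsequence, $\hat w\to u$ strongly in $L^2(L^2)$ and weakly in $L^2(H^1)$, while $\hat z\to p$ weakly-$*$ in $L^\infty(L^2)$. The limits satisfy the bounds required in Lemma \ref{side}, and $u\in L^2(H^1_0)$ because $\hat b_i\to0$ in $L^2(0,T)$.

Test \eqref{scaled} with functions in $C_c^\infty(\mathbb R\times(0,T))$, which need not vanish at $x=0,1$. The boundary terms contain $\hat F(i,\cdot)$ or $\hat b_i$, so they tend to zero. Therefore the zero extensions of $u$ and $p$ solve \eqref{hyp} with $\theta=\theta_\infty$. Lemma \ref{side} and \eqref{lower} give $\eta T\le3+\frac4\eta(KT)^{1/4}$, which contradicts \eqref{T}.
\end{proof}

\begin{remark}\rm
Some upper bound on the gains is needed in Theorems \ref{T4} and \ref{T5}. Case 2 of the proof of Theorem \ref{T3} also applies to Dirichlet conditions, and gives an unstable eigenvalue when $\Delta>S_*$ and $\rho$ is large. Fix such a $\rho$ and let $c_0,c_1\to\infty$. The characteristic determinant of \eqref{ev}, divided by $c_0c_1$, converges locally uniformly in $\Rep\lambda>0$ to the Dirichlet one. By Hurwitz's theorem, the closed loop with \eqref{C} is unstable for very large gains.
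\end{remark}

\section{Existence, Uniqueness and Linearization.}\label{S4}
We use the following facts from \cite[Theorems 3.3.3, 3.3.4, 3.5.2, 5.1.1, 5.1.3]{He}. Let $\mathcal A$ be sectorial in a Banach space $X$, and let $0\le\alpha<1$. Let $\mathcal F:X^\alpha\to X$ be $C^1$ and Lipschitz on bounded sets, with $\mathcal F(0)=0$. For each datum in $X^\alpha$, the equation $\mathbf u'+\mathcal A\mathbf u=\mathcal F(\mathbf u)$ has a unique maximal solution. It lies in $C([0,T_{\max});X^\alpha)\cap C^1((0,T_{\max});X^\alpha)$ and is unbounded if $T_{\max}<\infty$. The origin is locally exponentially stable in $X^\alpha$ if $\mathcal L=\mathcal F'(0)-\mathcal A$ has negative spectral bound. It is unstable if the spectrum of $\mathcal L$ in $\Rep\lambda>0$ is a nonempty spectral set.

\begin{lemma}\label{local}
Under \eqref{M} or \eqref{C}, each datum in $\HH$ gives a unique maximal solution of \eqref{sys} in $C([0,T_{\max});\HH)\cap C^1((0,T_{\max});\HH)$, with $w(t)\in H^2$ for $t>0$. It is unbounded in $\HH$ if $T_{\max}<\infty$. The origin is locally exponentially stable if \eqref{ev} has no eigenvalue with $\Rep\lambda\ge0$, and unstable if it has one with $\Rep\lambda>0$.
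\end{lemma}
\begin{proof}
Put $m=z(0,t)$. The map $(w,z)\mapsto\mathbf u=(w,r,m)$ is an isomorphism from $\HH$ onto $H^1\times L^2\times\mathbb R$. It turns \eqref{sys} into the equivalent system
\[
w_t=\nu w_{xx}-f_x+\frac\rho\nu(r+w),\quad r_t+\omega r=f_x-\omega w,\quad m'+\delta m=v_0,\quad w_x(i,t)=v_i .
\]
Let $X=(H^{2/3})'\times L^2\times\mathbb R$ and $\mathcal A=\operatorname{diag}(1-\nu\partial_x^2,\omega,\omega)$, with homogeneous Neumann conditions in the first entry. Then $\mathcal A$ is sectorial and $X^{5/6}=H^1\times L^2\times\mathbb R$. The boundary conditions enter $\mathcal F$ through the functional $\varphi\mapsto\nu\sum_in_iv_i\varphi(i)$, which belongs to $(H^{2/3})'$. The facts above therefore apply with $\alpha=5/6$. For $t>0$, the first equation gives $w\in H^2$ and the boundary conditions.

The embeddings $H^{4/3}\subset H^1$ and $L^2\subset(H^{2/3})'$ are compact, so $\mathcal F'(0)\mathcal A^{-1}$ is compact on $X$. By the analytic Fredholm theorem, the spectrum of $\mathcal L$ in $\mathbb C\setminus\{-\omega\}$ consists of isolated eigenvalues. Since $-\mathcal L$ is sectorial, only finitely many of them lie in $\Rep\lambda\ge-\omega/2$. Those in $\Rep\lambda\ge0$ are exactly the eigenvalues of \eqref{ev}.
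\end{proof}

\begin{lemma}\label{upgrade}
Consider \eqref{C}, or \eqref{M} with $h_i(b)=k(b+b^3)$ and $k>0$. Put $N_0=\norm{(w_0,z_0)}_\HH^2$. Suppose that there are $C,\gamma>0$ such that every solution satisfies
\[
e^{\gamma t}E(t)+\int_0^te^{\gamma s}D(s)\,ds\le CN_0,\qquad0\le t<T_{\max}.
\]
Then the closed loop is globally exponentially stable.
\end{lemma}
\begin{proof}
We may assume $\gamma\le\omega$. Let $N_0\le R^2$, and allow constants to depend on $R$. Since $\norm{f_x-\omega w}\le C(D^{1/2}+D)$, formula \eqref{r} gives $\norm r^2\le CN_0e^{-\gamma t}$. Hence
\begin{equation}\label{z1}
\norm z_1^2\le CN_0e^{-\gamma t}.
\end{equation}
Both laws have the form $\nu n_iv_i=-G_i'(b_i)-j\rho n_iz(i)$, where $j\in\{0,1\}$ and $G_i(b)$ is a combination of $b^2$ and $b^4$ with positive coefficients. Define
\[
Y=\frac\nu2\norm{w_x}^2+\sum_i\big(G_i(b_i)+j\rho n_iz(i)b_i\big)+C_1N_0e^{-\gamma t}.
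\]
For large $C_1$, \eqref{z1} gives $c\norm w_1^2\le Y\le C(D+N_0e^{-\gamma t})$ with $c>0$. Test the first equation of \eqref{sys} with $w_t$, and use $z_t(i)=v_i-\delta z(i)$:
\[
Y'\le\frac14\norm{\rho z_x-f_x}^2+\rho\sum_i|v_i-\delta z(i)||b_i|\le C(D+N_0e^{-\gamma t})+CDY .
\]
Gr\"onwall's inequality, applied to $e^{\gamma t/2}Y$, yields $Y\le CN_0e^{-\gamma t/2}$. Together with \eqref{z1} and Lemma \ref{local}, this proves the lemma.
\end{proof}

\section{Comparison of the Two Laws.}\label{S5}
\begin{theorem}\label{T6}
Fix $\nu,\delta,\Delta>0$, and then fix sufficiently large gains $c_0,c_1$. For all sufficiently large $\rho$ and every standing shock with drop $\Delta$, the following hold.
\begin{itemize}
\item[(i)] The law \eqref{C} stabilizes the shock globally and exponentially.
\item[(ii)] If $\Delta<2(\delta+\pi^2\nu)$, some law \eqref{M} stabilizes it locally and exponentially.
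\item[(iii)] If $\Delta>2(\delta+\pi^2\nu)$, it is unstable under every law \eqref{M}. In particular, it becomes unstable when the terms $\rho z(i,t)$ are deleted from \eqref{C}.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{shock}, $S\to\Delta$ as $\rho\to\infty$, uniformly over these shocks. Apply Theorem \ref{T5} with $L=\Delta+1$, and Theorems \ref{T2} and \ref{T3}.
\end{proof}

\begin{example}\rm
The first numerical example of \cite{SK} has $\nu=0.1$ and $\delta=1$, so that $S_*=2+\pi^2/5<4$. By Theorem \ref{T1}, its constant target can be globally stabilized by a memoryless law. Now take as the target the shock with $\by(0)=2$ and $\by(1)=-2$. By Theorem \ref{T4}, the law \eqref{C} with the gains $c_0=c_1=0.1$ used there stabilizes it locally for every $\rho$. By Theorem \ref{T3}, no memoryless law does so once $\rho$ is large.
\end{example}

\section{Conclusion.}\label{S6}
For constant targets, the memory term in the feedback of \cite{SK} can be traded for a high gain. For standing shocks and strong memory, the trade is possible, at least locally, below the drop $2(\delta+\pi^2\nu)$, and impossible above it. With the memory term, such shocks are stabilized globally.

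The impossibility theorem concerns the decentralized laws \eqref{M}. It does not cover static laws that couple the two ends or use interior measurements. The constant $M$ in Theorem \ref{T5} comes from a compactness argument and is not explicit. We do not know whether steep shocks can be stabilized globally by \eqref{C} for every $\rho$.

\end{document}
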